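\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage[UKenglish]{babel}
\usepackage{amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\ip{\langle}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
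\newcommand{\eps}{\epsilon}

\allowdisplaybreaks

\begin{document}
\title{Landau damping and shock formation in traffic models \\ with a continuum of vehicle classes and driver-assist controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a first order macroscopic traffic model on a ring road, in which the uncertain parameter of the kinetic model of Tosin and Zanella is a class label carried by the vehicles. The class speeds decrease with the density and with the label, and the labels have a continuous positive distribution on an interval. We show that one explicit number $\cK$ separates two behaviours of small perturbations of a uniform stream. If $\cK<1$ and the distribution is sufficiently smooth and flat at the end points, then perturbations which are small in a Sobolev norm and preserve the number of vehicles never form shocks: the density and the flux relax by non-linear Landau damping. If $\cK>1$, a kinematic wave detaches from the continuum of class speeds. When this wave is genuinely non-linear, a perturbation of size $\eps$ in a generic direction forms a shock at a time asymptotic to $\tau_\ast/\eps$, with $\tau_\ast$ explicit. We deduce that the driver-assist control which reduces the scattering of the fundamental diagram can move a stream from the first regime to the second. In light traffic with few slow vehicles, this is avoided by tying the recommended speed to the average density instead of the local one.
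\end{abstract}

\section{Introduction}
Driver-assist technologies are expected to make road traffic more regular, and field experiments support this expectation~\cite{stern}. One source of irregularity is that different vehicles respond differently to the same traffic conditions. Tosin and Zanella~\cite{TZ} represent this heterogeneity by an uncertain parameter $z$ in the binary interactions of a spatially homogeneous kinetic model. They identify the scattering of the fundamental diagram with the variance in $z$ of the equilibrium speed. They then prove that a control with effective penetration rate $p^\ast$ makes this variance $O((p^\ast)^{-2})$. They read the result as evidence of a more predictable flow, and they propose the study of macroscopic models with uncertainty and control as the next step. Predictability, however, also depends on what happens to a disturbance travelling along the road, which a homogeneous model cannot describe.

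In this work we address that question. Following the interpretation of $z$ as a class of vehicles given in~\cite{TZ}, we let each class move with its own equilibrium speed $V(\rho,z)$:
\begin{equation}
	\partial_tf+\partial_x\bigl(V(\rho,z)f\bigr)=0, \qquad \rho(t,x)=\int_{z_0}^{z_1}f(t,x,z)\,dz.
	\label{eq:model}
\end{equation}
We consider a uniform stream of density $\bar\rho$ on a ring road, with a continuous distribution of classes and with $V$ decreasing in both arguments. Its response to small perturbations turns out to be governed by
\begin{equation}
	\cK:=\E_z\!\left(\frac{\bar\rho\,\abs{\partial_\rho V(\bar\rho,z)}}{V(\bar\rho,z)-V(\bar\rho,z_1)}\right)\in(0,+\infty],
	\label{eq:K}
\end{equation}
which compares the sensitivity of the speeds to the density with their distance from the lowest speed. For $\cK<1$ and a sufficiently regular distribution, small Sobolev perturbations with the same number of vehicles generate global smooth solutions. Their density and flux converge to constants, although~\eqref{eq:model} contains no dissipation (Theorem~\ref{theo:damping}). For $\cK>1$ and under a genuine non-linearity condition, small perturbations in a generic direction develop an infinite density gradient, and we determine their lifespan to leading order (Theorem~\ref{theo:shock}).

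The spread of the speeds can thus protect a stream from shocks, and this spread is what the control of~\cite{TZ} removes. With the recommended speed $1-\rho$ and $z_0\geq 1$, we prove that $\cK>1$ as soon as $p^\ast\geq\min\{1/\bar\rho,z_1\}$, whatever the distribution of the classes. We exhibit streams which absorb small disturbances without control and form shocks with it. For these streams, a simple modification of the control keeps both the reduction of the scattering and the damping of the disturbances (Theorem~\ref{theo:control} and Remark~\ref{rem:example}).

With finitely many classes, \eqref{eq:model} is the multi-class Lighthill--Whitham--Richards model of~\cite{BC,WW}. Its symmetriser was found in~\cite{BC}, and its characteristic speeds solve a secular equation~\cite{DM}. A recent multi-class kinetic formulation is given in~\cite{MGK}. Models with a continuum of classes appear in~\cite{BCG}, which deals with measure-valued solutions, and in~\cite{BGK} for sedimentation. Heterogeneity is known to be able to improve the linear stability of car-following models, see e.g.~\cite{KT}. Thresholds given by integrals singular at the lowest speed also occur in the transition to collective flow of Prigogine and Herman~\cite{PH} and in exclusion processes with random rates~\cite{KF}, where they concern the stationary states. We are not aware of earlier results on global smooth solutions of~\eqref{eq:model} near a uniform stream, or on a threshold between their existence and shock formation.

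As for the methods, $\cK<1$ is a stability condition of the type introduced by Penrose~\cite{penrose}. Non-linear Landau damping for the Vlasov--Poisson system on the torus holds for analytic and Gevrey data~\cite{BMM,MV}, and echoes obstruct its direct extension to Sobolev data~\cite{bedrossian}. Finite regularity suffices for interactions with finitely many Fourier modes~\cite{FR,FGG}. Equation~\eqref{eq:model} couples all the modes and is quasilinear. We straighten the trajectories and gain a derivative by averaging, as Han-Kwan and Rousset did on finite time intervals~\cite{HKR}, see also~\cite{HK}. We make this gain uniform in time and combine it with a duality argument in the spirit of~\cite{kato66}, which closes the estimates with no loss of derivatives.

For shock formation, we start from the wave decomposition of John~\cite{john} and the characteristic coordinates of~\cite{CP}. The sharp lifespan is classical for finite systems with compactly supported data~\cite{hormander}, because waves of different families separate. On a ring they meet indefinitely and may resonate~\cite{MR}. We replace separation in space by the decay in time average associated with a continuous spectrum.

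Section~\ref{sect:model} sets up the model and identifies the threshold. Sections~\ref{sect:damping} and~\ref{sect:shock} treat the two regimes. Section~\ref{sect:control} applies the results to driver-assist controls, and Section~\ref{sect:conclusions} records what remains open.

\section{A macroscopic model with a continuum of classes}
\label{sect:model}
\subsection{Description of the model}
The equilibrium mean speed computed in~\cite{TZ} is
\begin{equation}
	V(\rho,z)=\frac{P+p^\ast v_d(\rho)}{1-P+P^2+p^\ast}, \qquad P:=(1-\rho)^z.
	\label{eq:TZ}
\end{equation}
Here $v_d(\rho)\in[0,1]$ is the speed recommended to the equipped vehicles, and $p^\ast\geq 0$ is the penetration rate divided by the cost of the control. If each class relaxes to its equilibrium at the local total density, the closure of~\cite{TZ19} leads formally to~\eqref{eq:model}. We take~\eqref{eq:model} as our model and do not justify this limit.

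The road is $\T:=\R/2\pi\mathbb{Z}$ and the set of classes is $I:=[z_0,z_1]$. We fix $\bar\rho\in(0,1)$ and a probability density $\Psi$ on $I$, with expectation $\E_z$. Until Section~\ref{sect:control} we do not use the form~\eqref{eq:TZ}. Our standing assumptions are:
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $V\in C^\infty((0,1)\times I)$, with $V_\rho(\bar\rho,z)<0$ and $V_z(\bar\rho,z)<0$ for all $z\in I$;
\item\label{A2} $\Psi$ is continuous and positive in $(z_0,z_1)$.
\end{enumerate}
The uniform stream is the stationary solution $\mu(z):=\bar\rho\Psi(z)$. We set
$$ \bar V(z):=V(\bar\rho,z), \qquad v_-:=\bar V(z_1), \qquad v_+:=\bar V(z_0), $$
and write $\bar V_\rho$, $\bar V_{\rho\rho}$ for the derivatives of $V$ at $\bar\rho$. In the case~\eqref{eq:TZ}, the flux $\bar\rho\,\E_z(\bar V)$ of the uniform stream is the fundamental diagram of~\cite{TZ}, and the variance of $\bar V$ measures its scattering.

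\subsection{Hyperbolicity and smooth solutions}
\label{sect:local}
Let $\cH:=L^2(I)$, with scalar product $\ip{\cdot,\cdot}$ and norm $\norm{\cdot}$. We look for $f$ in the form $\phi^2$ with $\phi(t,x)\in\cH$, so that $\rho=\norm{\phi}^2$. Equation~\eqref{eq:model} holds if
\begin{equation}
	\phi_t+A(\phi)\phi_x=0, \qquad A(\phi)\psi:=V(\rho,\cdot)\psi+V_\rho(\rho,\cdot)\phi\,\ip{\phi,\psi}.
	\label{eq:phi}
\end{equation}
Let $\mathcal{O}\ni\bar\rho$ be an open interval in which $V_\rho<0$ for all $z\in I$. The multiplication operator $S(\phi):=-1/V_\rho(\rho,\cdot)$ is positive, and $SA\psi=SV\psi-\phi\ip{\phi,\psi}$ defines a symmetric operator. Thus~\eqref{eq:phi} is a symmetric hyperbolic system with values in a Hilbert space. The coefficients and each of their derivatives are bounded as long as $\rho$ stays in a compact subset of $\mathcal{O}$.

We use the following standard facts, see~\cite{kato75}, where Hilbert-valued unknowns are allowed, and~\cite[Chapter~2]{majda}. Let $s\geq 2$ be an integer and let $\phi_0\in H^s(\T;\cH)$ satisfy $\norm{\phi_0(x)}^2\in\mathcal{O}$ for all $x$. Then~\eqref{eq:phi} has a unique maximal solution in $C([0,T_{\max});H^s)\cap C^1([0,T_{\max});H^{s-1})$, which depends continuously on $\phi_0$. Moreover, the energy estimates give the \emph{continuation criterion}: if $T_{\max}<\infty$, then either $\rho$ leaves every compact subset of $\mathcal{O}$ or $\sup_{t<T_{\max},\,x\in\T}\norm{\phi_x}=\infty$. In particular, $T_{\max}$ does not depend on $s$. We call $f=\phi^2$ the \emph{smooth solution} and $T_{\max}$ its \emph{lifespan}.

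\subsection{Dispersion relation and threshold}
Set $m:=\sqrt{\mu}$ and $\bar A:=A(m)$. The operator $\bar A$ is bounded and self-adjoint for the scalar product $\ip{S(m)\cdot,\cdot}$. Its spectrum is described by the function
$$ \cD(c):=1-\int_I\frac{\mu\abs{\bar V_\rho}}{\bar V-c}\,dz=1-\int_\R\frac{\beta(v)}{v-c}\,dv, $$
where $\beta(\bar V(z)):=\mu(z)\abs{\bar V_\rho(z)}/\abs{\bar V'(z)}$ and $\beta=0$ outside $[v_-,v_+]$.

\begin{lemma}
\label{lemma:spectrum}
\begin{enumerate}[label=(\roman*)]
\item If $\cK<1$ and $\beta\in C^1(\R)$, then $d_0:=\inf_{\operatorname{Im}c\neq 0}\abs{\cD(c)}>0$.
\item If $\cK>1$, then $\cD$ has exactly one zero $\bar\lambda$ in $(-\infty,v_-)$, and $\bar\lambda$ is the only eigenvalue of $\bar A$.
\end{enumerate}
\end{lemma}
\begin{proof}
In $(-\infty,v_-]$ the function $\cD$ decreases strictly from $1$ to $1-\cK$, and in $[v_+,+\infty)$ it is larger than $1$.

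(i) Since $\beta$ is $C^1$ with compact support, $\cD$ extends continuously to the closed upper half-plane and tends to $1$ at infinity. Its imaginary part is negative for $\operatorname{Im}c>0$ and equals $-\pi\beta(c)<0$ for $c\in(v_-,v_+)$. On the rest of the real axis, $\cD\geq 1-\cK$. Hence $\abs{\cD}$ is bounded away from zero there. The lower half-plane follows by conjugation.

(ii) The first claim is clear. An eigenvector with eigenvalue $c\in\R$ satisfies $(\bar V-c)\psi=\abs{\bar V_\rho}m\ip{m,\psi}$. As $\bar V$ is injective, $\ip{m,\psi}\neq 0$. So $c$ is an eigenvalue if and only if $\abs{\bar V_\rho}m/(\bar V-c)\in\cH$ and $\cD(c)=0$. The first condition excludes $(v_-,v_+)$ by~\ref{A2}, and the second then leaves only $\bar\lambda$.
\end{proof}

For a single class, the zero of $\cD$ is $V+\rho V_\rho$, the speed of the classical kinematic wave. The lemma says that this wave survives the heterogeneity when $\cK>1$, and is absorbed in the continuum of class speeds when $\cK<1$.

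\section{Landau damping below the threshold}
\label{sect:damping}
We denote by $H^N_0$ the closure in $H^N$ of the smooth functions vanishing near $z=z_0,z_1$, and by $q:=\int_IV(\rho,z)f\,dz$ the flux of the vehicles.

\begin{theorem}
\label{theo:damping}
Let $\cK<1$ and $\sqrt{\Psi}\in H^N_0(I)$ for an integer $N\geq 8$. There exist $\eps_0,C>0$ with the following property. Let $f_0=\phi_0^2$, with $\phi_0\in H^N_0(\T\times I)$, satisfy
$$ \frac{1}{2\pi}\int_\T\int_If_0\,dz\,dx=\bar\rho, \qquad \eps:=\norm{f_0-\mu}_{H^N(\T\times I)}\leq\eps_0. $$
Then the smooth solution of~\eqref{eq:model} is global and, for all $t\geq 0$,
\begin{equation}
	\norm{\rho(t)-\bar\rho}_{H^N(\T)}+\norm{q(t)-q_\infty}_{H^N(\T)}\leq\frac{C\eps}{(1+t)^N},
	\qquad q_\infty:=\frac{1}{2\pi}\int_\T\int_I\bar Vf_0\,dz\,dx.
	\label{eq:decay}
\end{equation}
Moreover, $f(t,x+\bar V(z)t,z)$ stays within $C\eps$ of $\mu$ in $H^N(\T\times I)$ and converges in $H^{N-1}(\T\times I)$ as $t\to+\infty$.
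\end{theorem}

In this regime, all the density-flux pairs measured along the road converge to the single point $(\bar\rho,q_\infty)$, even though the variance of the class speeds remains positive.

For the proof, we use $v=\bar V(z)\in\Sigma:=[v_-,v_+]$ as the class label. We divide $f$ and $\mu$ by $\abs{\bar V'}$, extend them by zero to $v\in\R$, and keep their names. For small $\abs{r}$ we write $V(\bar\rho+r,z)=v+a(r,v)$. We extend $a$ to a smooth function, compactly supported in $v\in\R$, with $a(0,v)=0$. Then $g:=f-\mu$ and $r:=\rho-\bar\rho$ satisfy
\begin{equation}
	g_t+vg_x+\partial_x\bigl(a(r,v)f\bigr)=0, \qquad r=\int_\R g\,dv, \qquad \int_\T r\,dx=0,
	\label{eq:g}
\end{equation}
and $\beta=-a_r(0,\cdot)\mu\in H^N(\R)\subset C^7(\R)$.

For a function $h(t,x,v)$, we set $h^\sharp(t,y,v):=h(t,y+vt,v)$. For a function $\sigma(t,x)$ on $[0,T]\times\T$ with Fourier coefficients $\hat\sigma_k(t)$, we set
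$$ [\sigma]_\theta^2:=\int_0^T\sum_{k\neq 0}\abs{k}^{2\theta}\abs{\hat\sigma_k(t)}^2\,dt. $$
No constant in this section depends on $T$.

\subsection{Averaging along perturbed trajectories}
Let $\alpha(t,x,v)$ be a perturbation of the speed such that $\alpha^\sharp\in C([0,T];C^6)$ and
\begin{equation}
	\norm{\alpha^\sharp(t)}_{C^6(\T\times\R)}\leq\delta(1+t)^{-2},
	\label{eq:alpha}
\end{equation}
with $\delta$ small. Let $X(s;t,x,v)$ solve $\partial_sX=v+\alpha(s,X,v)$ with $X(t;t,x,v)=x$, and write
$$ X(s;t,x,v)=x-v(t-s)+\xi_{s,t}(x-vt,v). $$
Then $\xi_{s,t}(y,v)=-\int_s^t\alpha^\sharp(\tau,y+\xi_{\tau,t}(y,v),v)\,d\tau$. Differentiating this identity and using Gr\"onwall's inequality, we get
\begin{equation}
	\norm{\xi_{s,t}}_{C^6}\leq C\delta\int_s^t\frac{d\tau}{(1+\tau)^2}\leq C\delta\,\frac{t-s}{1+t}, \qquad 0\leq s\leq t\leq T.
	\label{eq:xi}
\end{equation}

Given weights $\omega_{s,t}(y,v)$ supported in $v\in\Sigma':=\Sigma+[-1,1]$, we set $\norm{\omega}_\ast:=\sup_{s<t}\norm{\omega_{s,t}}_{C^5}$ and
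\begin{align*}
	\cM_\omega\sigma(t,x) &:= \int_0^t\int_\R\omega_{s,t}(x-vt,v)\,\sigma\bigl(s,X(s;t,x,v)\bigr)\,dv\,ds, \\
	\cM^0\sigma(t,x) &:= \int_0^t\int_\R\beta(v)\,\sigma\bigl(s,x-v(t-s)\bigr)\,dv\,ds.
\end{align*}
These operators gain a full derivative, uniformly in time.

\begin{lemma}
\label{lemma:average}
Let $\delta$ be small enough and let $\sigma$ have zero mean in $x$. Then
$$ [\cM_\omega\sigma]_{\theta+1}\leq C\norm{\omega}_\ast[\sigma]_\theta \quad \text{for } \theta=\pm\tfrac12, \qquad
	[(\cM_\omega-\cM^0)\sigma]_{3/2}\leq C\bigl(\delta+\norm{\omega-\beta}_\ast\bigr)[\sigma]_{1/2}. $$
\end{lemma}
\begin{proof}
Fix $s<t$ and let $\zeta:=\xi_{s,t}/(t-s)$. By~\eqref{eq:xi}, $(1+t)\norm{\zeta}_{C^6}\leq C\delta$. Hence
$$ \Lambda(y,v):=\bigl(y+t\zeta(y,v),\,v-\zeta(y,v)\bigr) $$
is a diffeomorphism of $\T\times\R$, and $\Lambda$, $\Lambda^{-1}$ are within $C\delta$ of the identity in $C^6$. For fixed $x$, we change variable from $v$ to $w:=v-\zeta(x-vt,v)$. Then
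$$ X(s;t,x,v)=x-w(t-s), \quad \Lambda(x-vt,v)=(x-wt,w), \quad \frac{\partial w}{\partial v}=1+t\zeta_y-\zeta_v=\det D\Lambda. $$
Therefore
$$ \cM_\omega\sigma(t,x)=\int_0^t\int_\R H_{s,t}(x-wt,w)\,\sigma\bigl(s,x-w(t-s)\bigr)\,dw\,ds, \qquad
	H_{s,t}:=\frac{\omega_{s,t}}{\det D\Lambda}\circ\Lambda^{-1}. $$
The functions $H_{s,t}$ are supported in a fixed compact set and $\norm{H}_\ast\leq C\norm{\omega}_\ast$. Since $\beta\in C^6$, we also have $\norm{H-\beta}_\ast\leq C(\delta+\norm{\omega-\beta}_\ast)$.

Let $\hat H_{s,t}(j,\eta):=\frac{1}{2\pi}\iint H_{s,t}(y,w)e^{-ijy-i\eta w}\,dy\,dw$. Then
$$ \widehat{(\cM_\omega\sigma)}_k(t)=\sum_{l\neq 0}\int_0^t\hat H_{s,t}(k-l,kt-ls)\,\hat\sigma_l(s)\,ds, \qquad
	\abs{\hat H_{s,t}(j,\eta)}\leq\frac{C\norm{H}_\ast}{(1+\abs{j})^3(1+\eta^2)}. $$
For $k,l\neq 0$, Schur's test shows that the integral operator with kernel $(1+(kt-ls)^2)^{-1}$ has norm at most $\pi\abs{kl}^{-1/2}$ on $L^2(\R)$. Thus
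$$ \abs{k}^{\theta+1}\norm{\widehat{(\cM_\omega\sigma)}_k}_{L^2(0,T)}\leq
	C\norm{H}_\ast\sum_{l\neq 0}\frac{\abs{k/l}^{\theta+1/2}}{(1+\abs{k-l})^3}\,\abs{l}^\theta\norm{\hat\sigma_l}_{L^2(0,T)}. $$
Since $\abs{k/l}\leq 1+\abs{k-l}$, Young's convolution inequality gives the first estimate. The same computation with $H-\beta$ in place of $H$ gives the second.
\end{proof}

The case $\theta=-\frac12$ controls the total effect of a macroscopic field on the trajectories.

\begin{lemma}
\label{lemma:dual}
Let $b(t,x,v)$ be real and supported in $v\in\Sigma'$, and let $\sigma$ be real with zero mean in $x$. Then
$$ \norm*{\int_0^T(b\sigma)\bigl(t,X(t;0,y,v),v\bigr)\,dt}_{L^2(dy\,dv)}\leq C\sup_{t\leq T}\norm{b^\sharp(t)}_{C^5}\,[\sigma]_{-1/2}. $$
The same bound holds if the integral is taken over any subinterval of $[0,T]$.
\end{lemma}
\begin{proof}
We write the square of the left-hand side as twice an integral over $s<t$, and change variable from $y$ to $x=X(t;0,y,v)$. The result is $2\int_0^T\int_\T\sigma\,\cM_\omega\sigma\,dx\,dt$, with
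$$ \omega_{s,t}(y,v)=b^\sharp(t,y,v)\,b^\sharp\bigl(s,y+\xi_{s,t}(y,v),v\bigr)\,\bigl(1+\partial_y\xi_{0,t}(y,v)\bigr). $$
As $\sigma$ has zero mean, this is at most $C[\sigma]_{-1/2}[\cM_\omega\sigma]_{1/2}$, and Lemma~\ref{lemma:average} applies. For a subinterval, we multiply $\sigma$ by its characteristic function.
\end{proof}

\subsection{The linearised equation}
\begin{proposition}
\label{prop:linear}
Assume~\eqref{eq:alpha}. Let $B(t,x,v)$ be supported in $v\in\Sigma$ and satisfy $\sup_{t\leq T}\norm{B^\sharp(t)-\beta}_{C^6}\leq\delta$. Let $n\in C([0,T];H^1(\T;L^2(\Sigma)))$ solve
$$ n_t+\partial_x\bigl((v+\alpha)n\bigr)=\partial_x(B\varrho)+F, \qquad \varrho:=\int_\Sigma n\,dv, $$
and suppose that $\varrho$ has zero mean in $x$. If $\delta$ is small enough, then
$$ \sup_{t\leq T}\norm{n(t)}_{L^2}+[\varrho]_{1/2}\leq C\mathcal{I}, \qquad \mathcal{I}:=\norm{n(0)}_{L^2}+\int_0^T\norm{F(t)}_{L^2}\,dt. $$
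\end{proposition}
\begin{proof}
We split $n=n_1+n_2$, where $n_1$ solves the transport equation with datum $n(0)$ and source $F$, and $n_2$ solves it with zero datum and source $\partial_x(B\varrho)$. Write $X_t:=X(t;0,y,v)$. Then $\partial_yX_t=\jmath(t,X_t,v)$, where $\jmath^\sharp(t)=(1+\partial_y\xi_{0,t})^{-1}$ is within $C\delta$ of $1$ in $C^5$. The functions $\nu_i(t,y,v):=(\jmath n_i)(t,X_t,v)$ have $L^2$ norms comparable to those of $n_i$, and
$$ \partial_t\nu_1=(\jmath F)(t,X_t,v), \qquad \partial_t\nu_2=(\jmath B\varrho_x+\jmath B_x\varrho)(t,X_t,v). $$
Lemma~\ref{lemma:dual}, with $b=\jmath B$ and $b=\jmath B_x$, gives
$$ \sup_{t\leq T}\norm{n(t)}_{L^2}\leq C\mathcal{I}+C[\varrho]_{1/2}. $$
It remains to estimate $\varrho=\varrho_1+\varrho_2$, where $\varrho_i:=\int n_i\,dv$.

Let $\chi(v)$ be smooth, equal to $1$ in $\Sigma$ and supported in $\Sigma'$. For $\sigma$ with zero mean in $x$, set $\Xi_s(y,v):=\int_s^T\chi(v)\sigma(t,X_t)\,dt$. By Fubini's theorem and Lemma~\ref{lemma:dual},
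$$ \int_0^T\!\!\int_\T\sigma\varrho_1\,dx\,dt=\iint n(0)\,\Xi_0\,dy\,dv+\int_0^T\!\!\iint\partial_s\nu_1\,\Xi_s\,dy\,dv\,ds\leq C\mathcal{I}[\sigma]_{-1/2}. $$
Hence $[\varrho_1]_{1/2}\leq C\mathcal{I}$.

Next, $n_2=\partial_x\int_0^t(B\varrho)(s,X(s;t,x,v),v)\,ds$. So $\varrho_2=\partial_x\cM_\omega\varrho$ with $\omega_{s,t}(y,v)=B^\sharp(s,y+\xi_{s,t},v)$. Since $\beta$ does not depend on $y$, we have $\norm{\omega-\beta}_\ast\leq C\delta$. Lemma~\ref{lemma:average} then shows that $h:=\varrho-\partial_x\cM^0\varrho$ satisfies
\begin{equation}
	[h]_{1/2}\leq C\mathcal{I}+C\delta[\varrho]_{1/2}.
	\label{eq:h}
\end{equation}

For each $k\neq 0$, the definition of $h$ is the Volterra equation
$$ \hat\varrho_k(t)-\int_0^t\kappa_k(t-s)\hat\varrho_k(s)\,ds=\hat h_k(t), \qquad \kappa_k(t):=ik\int_\R\beta(v)e^{-ikvt}\,dv. $$
We extend $\hat h_k$ by zero for $t>T$ and solve the equation in $\R_+$, which does not change the solution in $[0,T]$. For $\operatorname{Re}\zeta>0$ we have $1-\int_0^\infty e^{-\zeta t}\kappa_k(t)\,dt=\cD(i\zeta/k)$. So the Laplace transform of the solution is that of $\hat h_k$ divided by $\cD(i\zeta/k)$. Lemma~\ref{lemma:spectrum}(i) and the theorems of Paley--Wiener and Plancherel give $\norm{\hat\varrho_k}_{L^2(0,T)}\leq d_0^{-1}\norm{\hat h_k}_{L^2(0,T)}$. Thus $[\varrho]_{1/2}\leq d_0^{-1}[h]_{1/2}$. As $[\varrho]_{1/2}$ is finite, the last term of~\eqref{eq:h} can be absorbed for small $\delta$.
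\end{proof}

\subsection{The non-linear estimate}
\begin{proof}[Proof of Theorem~\ref{theo:damping}]
Suppose first that $\phi_0$ is smooth and vanishes near $z_0,z_1$. Then $\rho$ is smooth for $t<T_{\max}$. So is $f$, because it solves a linear transport equation with smooth coefficients.

The vector fields $\partial_x$ and $Z:=\partial_v+t\partial_x$ commute with $\partial_t+v\partial_x$, and they correspond to the derivatives $\partial_y$, $\partial_v$ of $g^\sharp$. For $\iota=(i,j)$, let $\Gamma^\iota:=\partial_x^iZ^j$. Since $g$ has compact support in $v$,
$$ \int_\R\Gamma^\iota g\,dv=\Gamma^\iota r=t^j\partial_x^{i+j}r, \qquad \abs{\iota}\leq N, $$
and this function has zero mean. We define
$$ Y(T):=\sum_{\abs{\iota}\leq N}\Bigl(\sup_{t\leq T}\norm{\Gamma^\iota g(t)}_{L^2}+[\Gamma^\iota r]_{1/2}\Bigr), \qquad \cR(t):=(1+t)^N\norm{r(t)}_{H^N}. $$
The indices $\iota=(N,0)$ and $\iota=(0,N)$, together with Poincar\'e's inequality, give
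\begin{equation}
	\cR(t)\leq CY(t), \qquad \norm{\cR}_{L^2(0,T)}\leq CY(T).
	\label{eq:RY}
\end{equation}

Assume that $Y(T)\leq\delta_1$ for a small constant $\delta_1$, and set $\alpha:=a(r,v)$, $B:=-a_r(r,v)f$. Since $a(0,v)=0$, every $\Gamma^\iota\alpha$ is a finite sum of terms
\begin{equation}
	c(r,v)\,\Gamma^{\iota_1}r\cdots\Gamma^{\iota_l}r, \qquad l\geq 1, \quad \abs{\iota_1}+\dots+\abs{\iota_l}\leq\abs{\iota},
	\label{eq:terms}
\end{equation}
with $c$ smooth. The same holds for the derivatives of $a_r(r,v)-a_r(0,v)$. For $\abs{\iota}\leq 6$ we have $\norm{\Gamma^\iota r}_{L^\infty}\leq C\delta_1(1+t)^{6-N}$, and moreover $\norm{g^\sharp}_{C^6}\leq C\norm{g^\sharp}_{H^8}\leq C\delta_1$. As $N\geq 8$, the functions $\alpha$ and $B$ satisfy the assumptions of Proposition~\ref{prop:linear} with $\delta=C\delta_1$.

Let $\abs{\iota}\leq N$. By~\eqref{eq:g}, $n=\Gamma^\iota g$ solves the equation of that proposition with
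$$ F=-\partial_xR_\iota, \qquad R_\iota:=\Gamma^\iota(\alpha f)-\alpha\,\Gamma^\iota g-a_r(r,v)f\,\Gamma^\iota r. $$
The subtractions remove every derivative of order $N$ of $g$ and of $r$. More precisely, $R_\iota$ is a sum of products of two factors. The first is of the form~\eqref{eq:terms} with all indices of order at most $N-1$. The second is either $\Gamma^{\iota'}f$ with $\abs{\iota'}\leq N-1$, or $\Gamma^\iota\mu$, which does not depend on $x$. In both cases the second factor is bounded in $H^1(\T;L^2(\Sigma))$. Furthermore,
$$ \norm{\Gamma^{\iota'}r}_{H^1(\T)}\leq C(1+t)^{-1}\cR(t)\leq C \qquad \text{for } \abs{\iota'}\leq N-1. $$
Since $H^1(\T)$ is an algebra, $\norm{F(t)}_{L^2}\leq C(1+t)^{-1}\cR(t)$.

Proposition~\ref{prop:linear}, \eqref{eq:RY} and the Cauchy--Schwarz inequality now give, for every $T_0\geq 1$,
$$ Y(T)\leq C\eps+C\int_0^T\frac{\cR(t)}{1+t}\,dt\leq C\eps+C\int_0^{\min\{T,T_0\}}Y(t)\,dt+\frac{C}{\sqrt{T_0}}Y(T). $$
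The same inequality holds at all earlier times. We fix $T_0$ so that the last coefficient is at most $\frac12$. Gr\"onwall's inequality on $[0,\min\{T,T_0\}]$ yields $Y(T)\leq C_\ast\eps$, with $C_\ast$ independent of $T$. Since $Y$ is continuous and $Y(0)\leq C\eps$, this bound holds for all $T<T_{\max}$ if $\eps_0$ is small enough.

In particular, $r$ stays small in $H^N(\T)$. For each class, $\phi$ solves the linear equation $\phi_t+V\phi_x+\frac12V_\rho\rho_x\phi=0$, whose coefficients are bounded in $C^2(\T)$. Hence $\norm{\phi(t)}_{H^2(\T;\cH)}$ grows at most exponentially, and the continuation criterion gives $T_{\max}=\infty$.

A general $\phi_0\in H^N_0$ is the limit of smooth data as above, normalised so as to have the same mass. By continuous dependence, the bounds $\norm{g^\sharp(t)}_{H^N}+\cR(t)\leq C\eps$ pass to the limit for $t<T_{\max}$. The previous argument again gives $T_{\max}=\infty$.

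This proves the claims on $\rho$ and on $\norm{g^\sharp}_{H^N}$. For the flux, we write $q=\int vf\,dv+\int\alpha f\,dv$. The second term is bounded in $H^N(\T)$ by $C\norm{r}_{H^N}$. The first has mean $q_\infty$ at all times, and $t^N\partial_x^N\int vf\,dv=\int Z^N(vg)\,dv$ is bounded in $L^2$ by $C\eps$. Together with the bound on $\partial_x^Ng$, this gives~\eqref{eq:decay}. Finally, $\norm{\partial_tg^\sharp}_{L^2}\leq C\norm{r}_{H^1}$ is integrable in time. So $g^\sharp$ converges in $L^2$, and in $H^{N-1}$ by interpolation.
\end{proof}

\section{Shock formation above the threshold}
\label{sect:shock}
\subsection{The kinematic wave}
We return to the label $z$ and assume $\cK>1$. For $\phi$ in a small ball of $\cH$ centred at $m$, we define $\lambda(\phi)$ near $\bar\lambda$ by
\begin{equation}
	\ip{\phi,e}=1, \qquad e:=-\frac{V_\rho\,\phi}{V-\lambda},
	\label{eq:lambda}
\end{equation}
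where $V$ and $V_\rho$ are evaluated at $\rho=\norm{\phi}^2$. At $\phi=m$ this is the equation $\cD(\lambda)=0$. The implicit function theorem applies, because $\partial_\lambda\ip{\phi,e}=\ip{Se,e}=:\cN>0$. We set
$$ \ell(\psi):=\frac{1}{\cN}\ip*{\frac{\phi}{V-\lambda},\psi}, \qquad \cP\psi:=\psi-\ell(\psi)e, \qquad
	G:=\cP(V-\lambda)^{-1}\cP, \qquad \gamma:=D\lambda[e], $$
where $D$ denotes the derivative with respect to $\phi$. All these objects are smooth in $\phi$.

Since $Se=\phi/(V-\lambda)$, the projection $\cP$ is orthogonal for $\ip{S\cdot,\cdot}$. Hence $SG$ is symmetric and
\begin{equation}
	\ip{SG\psi,\psi}=\ip{S(V-\lambda)^{-1}\cP\psi,\cP\psi}\geq c\norm{\cP\psi}^2
	\label{eq:coercive}
\end{equation}
with $c>0$. From $(A-\lambda)\psi=(V-\lambda)(\psi-\ip{\phi,\psi}e)$ we get
\begin{equation}
	Ae=\lambda e, \qquad \ell\circ(A-\lambda)=0, \qquad G(A-\lambda)=\cP.
	\label{eq:G}
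\end{equation}
A bar will denote values at $\phi=m$. Differentiating~\eqref{eq:lambda} in the direction $e$, along which $D\rho[e]=2$, we obtain
\begin{equation}
	\bar\gamma=\frac{2}{\bar\cN}\int_I\left(\frac{\bar V_{\rho\rho}}{\bar V-\bar\lambda}-\frac{2\bar V_\rho^2}{(\bar V-\bar\lambda)^2}\right)\mu\,dz, \qquad
	\bar\cN=\int_I\frac{\abs{\bar V_\rho}\,\mu}{(\bar V-\bar\lambda)^2}\,dz.
	\label{eq:gamma}
\end{equation}
The kinematic wave is \emph{genuinely non-linear} if $\bar\gamma\neq 0$.

\begin{remark}
\label{rem:concave}
Suppose that the flux of every class is strictly concave at $\bar\rho$, in the sense that $\bar\rho\bar V_{\rho\rho}+2\bar V_\rho<0$ in $I$. Then $\bar\gamma<0$. Indeed, $\cD(\bar\lambda)=0$ and the Cauchy--Schwarz inequality give
$$ \int_I\frac{\bar V_{\rho\rho}\,\mu}{\bar V-\bar\lambda}\,dz<\frac{2}{\bar\rho}
	=\frac{2}{\bar\rho}\left(\int_I\frac{\abs{\bar V_\rho}\,\mu}{\bar V-\bar\lambda}\,dz\right)^2\leq 2\int_I\frac{\bar V_\rho^2\,\mu}{(\bar V-\bar\lambda)^2}\,dz. $$
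\end{remark}

\begin{theorem}
\label{theo:shock}
Let $\cK>1$ and $\bar\gamma\neq 0$. Let $\psi_0\in H^5(\T;\cH)$ be such that $w_0(x):=\bar\ell(\psi_0(x))$ is not constant. Let $T_\eps$ be the lifespan of the smooth solution with datum $\phi_0=m+\eps\psi_0+o(\eps)$ in $H^5(\T;\cH)$. Then
$$ \lim_{\eps\to 0^+}\eps T_\eps=\tau_\ast:=\frac{1}{\max_{x\in\T}\bigl(-\bar\gamma w_0'(x)\bigr)}\in(0,+\infty). $$
Moreover, for small $\eps$, we have $\norm{\phi(t,x)-m}\leq C\eps$ in $[0,T_\eps)\times\T$, whereas $\partial_x\rho$ is unbounded there.
\end{theorem}

This blow-up of the gradient at small amplitude is what we mean by the formation of a shock. The excluded directions $\psi_0$ form a proper closed subspace, so the admissible ones are open and dense. No regularity of $\psi_0$ in $z$ is required.

\subsection{Equations along the kinematic wave}
As long as $\phi$ stays near $m$, let $X(t,y)$ solve $\partial_tX=\lambda(\phi(t,X))$ with $X(0,y)=y$. We use $(t,y)$ as coordinates. Both a dot and $\partial_t$ denote the time derivative at fixed $y$. We define
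$$ J:=X_y, \qquad u:=\dot\phi=-(A-\lambda)\phi_x, \qquad W:=\ell(\phi_y). $$
For a smooth solution, $J>0$ and $\int_\T J\,dy=2\pi$. By~\eqref{eq:G},
\begin{equation}
	\ell(u)=0, \qquad \phi_y=J\phi_x=We-JGu.
	\label{eq:split}
\end{equation}
Thus $W$ measures the kinematic wave and $u$ measures all the other waves.

We have $\dot J=D\lambda[\phi_y]$ and $\dot W=D\ell[u]\phi_y+\ell(u_y)$. Moreover $\ell(u_y)=-D\ell[\phi_y]u$, because $\ell(u)=0$. With $\Omega(a,b):=D\ell[a]b-D\ell[b]a$, this gives
\begin{equation}
	\dot J=\gamma W-J\,D\lambda[Gu], \qquad \dot W=W\,\Omega(u,e)-J\,\Omega(u,Gu).
	\label{eq:JW}
\end{equation}
Differentiating the second identity of~\eqref{eq:split} in time, we find
\begin{equation}
	u_y+JG\dot u=F_0:=WQ_1u+JQ_2(u,u).
	\label{eq:u}
\end{equation}
We shall also need
\begin{equation}
	\partial_t(JG)=\gamma WG+JQ_3[u], \qquad S_y+\partial_t(JSG)=W\bigl(DS[e]+\gamma SG\bigr)+JQ_4[u].
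	\label{eq:coeff}
\end{equation}
The coefficients in these formulas are smooth functions of $\phi$, namely
\begin{align*}
	Q_1a &:= \Omega(a,e)e+De[a]-\gamma Ga, & Q_2(a,b) &:= -\Omega(a,Gb)e-Q_3[a]b, \\
	Q_3[a] &:= DG[a]-D\lambda[Ga]\,G, & Q_4[a] &:= DS[a]\,G-DS[Ga]+SQ_3[a].
\end{align*}
No negative power of $J$ occurs in~\eqref{eq:JW}--\eqref{eq:coeff}.

The terms quadratic in $u$ have the same size as those which steepen the kinematic wave. The next lemma shows that, in the estimates, each of them contains one of finitely many averages over the classes. We shall then prove that these averages decay.

\begin{lemma}
\label{lemma:structure}
There is an orthogonal projection $\Pi$ of finite rank in $\cH$ such that, at $\phi=m$,
$$ \abs{D\lambda[Ga]}\leq C\norm{\Pi a}, \qquad \abs{\Omega(a,b)}\leq C\norm{\Pi a}\norm{b}, $$
and each of the forms $\ip{Sc,Q_2(a,b)}$, $\ip{Sc,Q_3[a]b}$, $\ip{c,Q_4[a]b}$ is bounded in absolute value by
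$$ C\bigl(\norm{\Pi a}\norm{b}\norm{c}+\norm{a}\norm{\Pi b}\norm{c}+\norm{a}\norm{b}\norm{\Pi c}\bigr). $$
\end{lemma}
\begin{proof}
The multiplication operators $S$ and $(V-\lambda)^{-1}$ depend on $\phi$ only through the scalars $\rho$ and $\lambda$. So each term of their derivatives in a direction $a$ has $D\rho[a]$ or $D\lambda[a]$ as a factor.

It follows that $D\ell[a]b$ equals $\cN^{-1}\ip{(V-\lambda)^{-1}a,b}$ plus finitely many products of a bounded functional of $a$ and a bounded functional of $b$. The first term is symmetric in $a,b$, so it cancels in $\Omega$.

Next, $G-(V-\lambda)^{-1}$ is a finite sum of operators $b\mapsto\ip{h_1,b}h_2$, with $h_1,h_2\in\cH$ smooth in $\phi$. The derivative of such an operator in the direction $a$, applied to $b$ and tested against $c$, is
$$ \ip{Dh_1[a],b}\ip{h_2,c}+\ip{h_1,b}\ip{Dh_2[a],c}. $$
Consequently, each of the three trilinear forms is a finite sum of terms having a bounded functional of one argument as a factor. We let $\Pi$ be the projection onto the span of the vectors which represent all the functionals encountered, including $a\mapsto D\lambda[Ga]$.
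\end{proof}

\subsection{Estimates up to the shock}
\begin{proof}[Proof of Theorem~\ref{theo:shock}]
The solution is of class $C^4$ in $(t,x)$ with values in $\cH$, which justifies the computations below. Let
$$ u_j:=\partial_t^ju, \qquad E_j(t):=\int_\T J\norm{u_j}^2\,dy, \qquad j=0,1,2. $$
By~\eqref{eq:phi}, $E_j(0)\leq C\eps^2$. We fix $M_0:=2+(1+\abs{\bar\gamma}(\tau_\ast+1))\max\abs{w_0'}$, and we let $M_1$ be a constant to be chosen in Step~5. Consider $T<T_\eps$ with $\eps T\leq\tau_\ast+1$, and assume that in $[0,T]$
\begin{equation}
	\norm{\phi-m}\leq\sqrt{\eps}, \qquad \abs{W}\leq M_0\eps, \qquad J\leq M_0, \qquad E_0+E_1\leq M_1\eps^2.
	\label{eq:boot}
\end{equation}
Constants denoted by $C$ do not depend on $M_1$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\eps\to 0^+$ with $M_1$ fixed, and they may depend on $M_1$. All the bounds are uniform in $y$, $t$ and $T$.

\medskip\noindent\emph{Step 1: pointwise bounds.}
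Since $\int J\,dy=2\pi$, equation~\eqref{eq:u} gives
$$ \sup_y\norm{u}\leq\sqrt{E_0/2\pi}+\int_\T\norm{u_y}\,dy\leq C\Bigl(\sqrt{E_0}+\sqrt{E_1}+E_0+\eps\sup_y\norm{u}\Bigr). $$
Hence $u=O(\eps)$, and by~\eqref{eq:split} $\int\norm{\phi_x}\,dx=\int\norm{\phi_y}\,dy=O(\eps)$. Thus $\phi$ differs from its mean in $x$ by $O(\eps)$. Moreover,
$$ \frac{d}{dt}\int_\T\phi\,dx=\int_\T(\bar A-A(\phi))\phi_x\,dx=O(\eps)\sup_x\norm{\phi-m}. $$
Since $\eps T$ is bounded, Gr\"onwall's inequality yields
\begin{equation}
	\phi-m=O(\eps).
	\label{eq:amplitude}
\end{equation}

From~\eqref{eq:JW} we deduce
$$ \dot J=O(\eps), \qquad \dot W=O(\eps^2), \qquad \ddot J=O(J\norm{u_1}+\eps^2), \qquad \ddot W=O(\eps\norm{u_1}+\eps^3). $$
The first two time derivatives of a smooth function of $\phi$ are $O(\eps)$ and $O(\norm{u_1}+\eps^2)$. Differentiating~\eqref{eq:u}, we obtain $\partial_yu_j+JG\dot u_j=F_j$, where
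\begin{align}
	F_1 &= W(Q_1-\gamma G)u_1+J\bigl(Q_2(u_1,u)+Q_2(u,u_1)-Q_3[u]u_1\bigr)+O(\eps^3), \label{eq:F1} \\
	F_2 &= \ddot F_0-2\partial_t(JG)u_2-\partial_t^2(JG)u_1=O\bigl(\eps\norm{u_2}+J\norm{u_1}^2+\eps^2\norm{u_1}+\eps^4\bigr). \label{eq:F2}
\end{align}
The argument used for $u$, applied to the equation for $u_1$, gives
\begin{equation}
	\sup_y\norm{u_1}=O\bigl(\eps+\sqrt{E_2}\bigr).
	\label{eq:u1}
\end{equation}

\medskip\noindent\emph{Step 2: a weighted energy inequality.}
Since $S$ and $SG$ are symmetric,
$$ \partial_t\bigl(J\ip{SGu_j,u_j}\bigr)+\partial_y\ip{Su_j,u_j}=\cS_j:=2\ip{Su_j,F_j}+\ip{(S_y+\partial_t(JSG))u_j,u_j}. $$
The energy density degenerates where $J$ is small, while the terms of $\cS_j$ containing $W$ do not. We compensate for this with a weight, in the manner of Alinhac~\cite{alinhac}. The function $h(t,y):=X(t,y)-X(t,0)-y$ is periodic in $y$ and satisfies $h_y=J-1$, $\abs{h}\leq 2\pi$, $\abs{\dot h}\leq C$.

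Suppose that
\begin{equation}
	\cS_j\leq L_j\eps\ip{Su_j,u_j}+R_j,
	\label{eq:Sj}
\end{equation}
with $R_j\geq 0$ and with $L_j$ independent of $\eps$. Set $\cE_j:=\int_\T e^{L_j\eps h}J\ip{SGu_j,u_j}\,dy$. For small $\eps$, the weight lies between $\frac12$ and $2$, and
\begin{align}
	\dot\cE_j &= \int_\T e^{L_j\eps h}\Bigl(\cS_j+L_j\eps(J-1)\ip{Su_j,u_j}+L_j\eps\dot hJ\ip{SGu_j,u_j}\Bigr)\,dy \notag \\
	&\leq CL_j\eps E_j+2\int_\T R_j\,dy. \label{eq:energy}
\end{align}
Differentiating $\ell(u)=0$, we get $\ell(u_1)=O(\eps^2)$ and $\ell(u_2)=O(\eps\norm{u_1}+\eps^3)$. So~\eqref{eq:coercive} and~\eqref{eq:boot} give
\begin{equation}
	\cE_j\leq CE_j, \qquad E_j\leq C\cE_j+O(\eps^4).
	\label{eq:equiv}
\end{equation}

\medskip\noindent\emph{Step 3: the highest derivative.}
By~\eqref{eq:coeff}, \eqref{eq:F2} and Young's inequality, \eqref{eq:Sj} holds for $j=2$ with $L_2$ depending on $M_1$ and
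$$ R_2=O\bigl(J\norm{u_1}^2\norm{u_2}+\eps^3\norm{u_1}^2+\eps^7\bigr). $$
We have $\int J\norm{u_1}^2\norm{u_2}\,dy\leq\sqrt{E_1E_2}\,\sup_y\norm{u_1}$. So~\eqref{eq:u1} gives $\int R_2\,dy=O(\eps E_2+\eps^3)$. From~\eqref{eq:energy}, \eqref{eq:equiv} and Gr\"onwall's inequality we conclude that
\begin{equation}
	E_2=O(\eps^2), \qquad u_1=O(\eps).
	\label{eq:E2}
\end{equation}

\medskip\noindent\emph{Step 4: decay of the averages over the classes.}
We claim that
\begin{equation}
	\int_0^T\sup_y\norm{\Pi u}\,dt=o(1), \qquad \int_0^T\!\!\int_\T J\norm{\Pi u_1}\,dy\,dt=o(1).
	\label{eq:mixing}
\end{equation}
The bounds obtained so far would only give $O(1)$.

We take Fourier coefficients in the original variable $x$ and complexify $\cH$. By~\eqref{eq:amplitude} and $\int\norm{\phi_x}\,dx=O(\eps)$,
\begin{equation}
	\frac{d}{dt}\hat\phi_k+ik\bar A\hat\phi_k=O(\eps^2), \qquad \hat u_k=-ik(\bar A-\bar\lambda)\hat\phi_k+O(\eps^2).
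	\label{eq:modes}
\end{equation}
In particular, the coefficient of $u$ with $k=0$ is $O(\eps^2)$. Fix $k\neq 0$, so that $\hat\phi_k=O(\eps)$. We have
\begin{equation}
	\eta_k(L):=\sup_{\norm{\psi}\leq 1}\frac1L\int_0^L\norm{\Pi(\bar A-\bar\lambda)e^{-ikt\bar A}\psi}\,dt\longrightarrow 0 \qquad \text{as } L\to+\infty.
	\label{eq:rage}
\end{equation}
This is a form of the RAGE theorem~\cite{RS}, and we recall the argument. Let $(\cdot,\cdot)$ be the scalar product for which $\bar A$ is self-adjoint. Each component of the vector in~\eqref{eq:rage} has the form $(\chi(t),\psi)$, where $\chi(t)=e^{ikt\bar A}(\bar A-\bar\lambda)\chi_0$ and $\chi_0\in\cH$ is fixed. By Lemma~\ref{lemma:spectrum}(ii), the spectral measure of $\chi(0)$ has no atoms. Wiener's theorem states that the Fourier transform of such a measure tends to zero in quadratic mean. Hence $L^{-2}\int_0^L\int_0^L\abs{(\chi(t),\chi(s))}^2\,ds\,dt\to 0$. This quantity is the squared Hilbert--Schmidt norm of the operator with quadratic form $L^{-1}\int_0^L\abs{(\chi(t),\psi)}^2\,dt$, and~\eqref{eq:rage} follows.

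We cover $[0,T]$ with $O(\eps^{-1/2})$ intervals of length at most $L=\eps^{-1/2}$. In the interval starting at $t_0$, \eqref{eq:modes} gives $\hat\phi_k(t)=e^{-ik(t-t_0)\bar A}\hat\phi_k(t_0)+O(\eps^{3/2})$. Therefore
$$ \int_0^T\norm{\Pi\hat u_k}\,dt=\abs{k}\,O\bigl(\eta_k(\eps^{-1/2})+\eps^{1/2}\bigr)=o(1). $$

By~\eqref{eq:u} and~\eqref{eq:E2}, $u_y=O(\eps J+\eps^2)$. So the values of $u$ at two points $x,x'$ differ by $O(\eps\abs{x-x'}+\eps^2)$. Hence $u$ differs from its Fej\'er mean of order $\nu$ by $O(\eps\nu^{-1/2}+\eps^2)$, uniformly in $\nu$. It follows that
$$ \int_0^T\sup_x\norm{\Pi u}\,dt\leq\sum_{\abs{k}\leq\nu}\int_0^T\norm{\Pi\hat u_k}\,dt+O(\nu^{-1/2}+\eps). $$
Letting $\eps\to 0^+$ and then $\nu\to\infty$, we obtain the first part of~\eqref{eq:mixing}.

An integration by parts in time and~\eqref{eq:E2} now give
$$ \int_0^T\!\!\int_\T J\norm{\Pi u_1}^2\,dy\,dt=O(\eps^2)-\int_0^T\!\!\int_\T\ip{\Pi u,\dot Ju_1+Ju_2}\,dy\,dt=o(\eps). $$
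The second part of~\eqref{eq:mixing} follows from the Cauchy--Schwarz inequality, since $\int_0^T\int J\,dy\,dt=O(\eps^{-1})$.

\medskip\noindent\emph{Step 5: improvement of~\eqref{eq:boot}.}
Let $j=0,1$. By~\eqref{eq:u}, \eqref{eq:coeff} and~\eqref{eq:F1}, $\cS_j$ consists of terms bounded by $C\abs{W}\norm{u_j}^2$, a remainder $O(\eps^4)$, and $J$ times the trilinear forms of Lemma~\ref{lemma:structure} evaluated on $u$ and $u_1$. By~\eqref{eq:amplitude} and~\eqref{eq:E2}, replacing $\phi$ with $m$ in these forms costs $O(\eps^4)$. Hence~\eqref{eq:Sj} holds with $L_j=C$, \emph{independent of $M_1$}, and with
$$ R_j=O(\eps^2)\,J\bigl(\norm{\Pi u}+\norm{\Pi u_1}\bigr)+O(\eps^4). $$
By~\eqref{eq:mixing}, $\int_0^T\int R_j\,dy\,dt=o(\eps^2)$. So~\eqref{eq:energy}, \eqref{eq:equiv} and Gr\"onwall's inequality give
$$ E_0+E_1\leq C_1\eps^2+o(\eps^2), $$
where $C_1$ is independent of $M_1$. We may assume $E_0(0)+E_1(0)\leq C_1\eps^2$, and we choose $M_1:=C_1+1$.

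In the same way, \eqref{eq:JW} and Lemma~\ref{lemma:structure} give
$$ \dot W=O(\eps\norm{\Pi u}+\eps^3), \qquad \dot J=\bar\gamma W+O(\norm{\Pi u}+\eps^2). $$
Since $W(0,y)=\eps w_0'(y)+o(\eps)$ and $J(0,y)=1$, integration in time and~\eqref{eq:mixing} yield
\begin{equation}
	W(t,y)=\eps w_0'(y)+o(\eps), \qquad J(t,y)=1+\eps t\,\bar\gamma w_0'(y)+o(1).
	\label{eq:J}
\end{equation}
For small $\eps$, all the inequalities in~\eqref{eq:boot} are therefore strict. By continuity, \eqref{eq:boot} and its consequences hold for every $T<T_\eps$ such that $\eps T\leq\tau_\ast+1$.

\medskip\noindent\emph{Step 6: the lifespan.}
By~\eqref{eq:J}, $\min_yJ=1-\eps t/\tau_\ast+o(1)$. Since $J>0$ for $t<T_\eps$, we have $\limsup\eps T_\eps\leq\tau_\ast$. In particular, for small $\eps$, the estimates hold in the whole of $[0,T_\eps)$. By~\eqref{eq:split} and~\eqref{eq:lambda},
$$ \phi_x=\frac{W}{J}e+O(\eps), \qquad \rho_x=2\ip{\phi,\phi_x}=\frac{2W}{J}+O(\eps). $$
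As $\rho$ stays close to $\bar\rho$, the continuation criterion implies that $W/J$ is unbounded. Hence $\rho_x$ is unbounded and $\inf J=0$ in $[0,T_\eps)\times\T$. By~\eqref{eq:J}, the last fact gives $\liminf\eps T_\eps\geq\tau_\ast$.
\end{proof}

\begin{remark}
\label{rem:cos}
The density modulation $f_0=\mu(z)(1+\eps\cos x)$ has mean density $\bar\rho$. It is admissible in Theorem~\ref{theo:damping} when $\sqrt{\Psi}\in H^N_0(I)$. It is also admissible in Theorem~\ref{theo:shock}, with $\psi_0=\frac12m\cos x$, because $\bar\ell(m)>0$. So the two behaviours occur for one and the same family of data, and the threshold $\cK=1$ is sharp.
\end{remark}

\section{Effect of the driver-assist control}
\label{sect:control}
We now take the speeds~\eqref{eq:TZ}, with $1\leq z_0<z_1$ and with $v_d$ smooth, non-increasing and valued in $[0,1]$. We write $V=\cV(P,v_d)$ and $\Delta:=1-P+P^2+p^\ast\leq 1+p^\ast$. For $0<P<1$,
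\begin{equation}
	\partial_P\cV=\frac{1-P^2+p^\ast(1+v_d-2Pv_d)}{\Delta^2}>0, \qquad
	-V_\rho=\partial_P\cV\,\frac{zP}{1-\rho}+\frac{p^\ast\abs{v_d'(\rho)}}{\Delta}.
	\label{eq:derivatives}
\end{equation}
Hence~\ref{A1} holds at every $\bar\rho\in(0,1)$.

We compare two ways of implementing the control. In the \emph{local} one, the recommended speed is $1-\rho(t,x)$. In the \emph{averaged} one, it is the constant $1-\bar\rho$, determined by the number of vehicles on the ring. The two coincide on uniform streams. They therefore produce the same fundamental diagram and the same bound $O((p^\ast)^{-2})$ on the variance of the class speeds, proved in~\cite{TZ}.

\begin{theorem}
\label{theo:control}
Let $V$ be given by~\eqref{eq:TZ}, with $z_0\geq 1$, and let $\Psi$ satisfy~\ref{A2}.
\begin{enumerate}[label=(\roman*)]
\item Assume that $\vartheta:=\E_z\bigl(z/(z_1-z)\bigr)<1$ and
$$ \bar\rho<\rho_0:=\min\left\{1-2^{-1/z_1},\ \frac{1-\vartheta}{1+\E_z(z)}\right\}. $$
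Then $\cK<1$ without control, and also with the averaged control for every $p^\ast>0$.
\item Without control, $\cK>1$ and $\bar\gamma>0$ for all $\bar\rho$ sufficiently close to $1$.
\item With the local control and for any $\bar\rho\in(0,1)$, we have $\cK>1$ for all $p^\ast\geq\min\{1/\bar\rho,z_1\}$. Moreover, $\bar\gamma\neq 0$ for all but finitely many of these values of $p^\ast$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $P_1:=(1-\bar\rho)^{z_1}$, so that $P_1\leq P<1$ for all classes.

(i) In both cases $p^\ast v_d'=0$, and $P_1\geq\frac12$. For $P\in[\frac12,1]$, the numerator of $\partial_P\cV$ decreases and $\Delta$ increases, so $\cV$ is concave in $P$. Hence $\bar V-v_-\geq(P-P_1)\,\partial_P\cV$. By~\eqref{eq:derivatives} and the inequality $(1-\bar\rho)^s\leq(1+\bar\rho s)^{-1}$ for $s\geq 0$,
$$ \frac{\bar\rho\abs{\bar V_\rho}}{\bar V-v_-}\leq\frac{z\bar\rho}{(1-\bar\rho)\bigl(1-(1-\bar\rho)^{z_1-z}\bigr)}\leq\frac{z}{1-\bar\rho}\left(\frac{1}{z_1-z}+\bar\rho\right). $$
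Therefore $\cK\leq(\vartheta+\bar\rho\,\E_z(z))/(1-\bar\rho)<1$.

(ii) Let $s:=1-\bar\rho$ be small, and let $c,C>0$ denote constants independent of $s$. For $p^\ast=0$ we have $\partial_P\cV=1$ and $\partial_P^2\cV=2$ at $P=0$. Hence
$$ \bar V\leq Cs^{z_0}, \qquad cs^{z-1}\leq\abs{\bar V_\rho}\leq Cs^{z_0-1}, \qquad \bar V_{\rho\rho}\geq c(z-1)s^{z-2}\geq 0. $$
Restricting the expectations to $z\leq z_0+\frac14$, we get $\E_z\abs{\bar V_\rho}\geq cs^{z_0-3/4}$ and $\E_z(\bar V_{\rho\rho})\geq cs^{z_0-7/4}$. In particular, $\cK\geq cs^{-3/4}>1$. The equation $\cD(\bar\lambda)=0$ implies $v_--\bar\lambda\leq\bar\rho\,\E_z\abs{\bar V_\rho}\leq v_+-\bar\lambda$. As $v_+-v_-\leq Cs^{z_0}$, it follows that
$$ cs^{z_0-3/4}\leq\bar V-\bar\lambda\leq Cs^{z_0-1}. $$
Using $\cD(\bar\lambda)=0$ once more, we find
$$ \int_I\frac{\bar V_{\rho\rho}\,\mu}{\bar V-\bar\lambda}\,dz\geq cs^{-3/4}, \qquad
	\int_I\frac{\bar V_\rho^2\,\mu}{(\bar V-\bar\lambda)^2}\,dz\leq\max_I\frac{\abs{\bar V_\rho}}{\bar V-\bar\lambda}\leq Cs^{-1/4}. $$
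By~\eqref{eq:gamma}, $\bar\gamma>0$ for small $s$.

(iii) By~\eqref{eq:derivatives}, $\abs{\bar V_\rho}>p^\ast/(1+p^\ast)$. On the other hand,
$$ \bar V-v_-\leq\cV(1,v_d)-\cV(P_1,v_d)\leq\frac{1+p^\ast v_d}{1+p^\ast}-\frac{P_1+p^\ast v_d}{1+p^\ast}\leq\frac{\min\{1,z_1\bar\rho\}}{1+p^\ast}. $$
Hence $\cK>p^\ast/p_0$, where $p_0:=\min\{1/\bar\rho,z_1\}$.

The zero $\bar\lambda$ of $\cD$ is simple. So $\bar\lambda$ and $\bar\gamma$ are real-analytic functions of $p^\ast$ in a neighbourhood of $[p_0,+\infty)$. As $p^\ast\to+\infty$, $V$ tends to $1-\rho$ together with its first two derivatives in $\rho$ at $\bar\rho$, uniformly in $z$. By Remark~\ref{rem:concave}, $\bar\gamma<0$ for large $p^\ast$. Therefore $\bar\gamma$ has finitely many zeros in $[p_0,+\infty)$.
\end{proof}

The proof of~(iii) displays the mechanism. The local control reduces the spread of the speeds to $O(1/p^\ast)$, but it keeps their sensitivity to the density of order one. The averaged control reduces both quantities in the same proportion.

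\begin{remark}
\label{rem:example}
Take $I=[1,3]$, as in~\cite{TZ}, and let $(z-1)/2$ have a beta distribution with parameters $a>16$ and $b>3a+1$. Then $\sqrt{\Psi}\in H^8_0(I)$ and $\vartheta=\frac12+\frac{3a}{2(b-1)}<1$. Fix $\bar\rho<\rho_0$ and consider the datum of Remark~\ref{rem:cos}, with $\eps$ small depending on $p^\ast$. Without control, or with the averaged control, the solution is globally smooth and $\rho-\bar\rho=O(t^{-8})$. With the local control, a shock forms for all but finitely many $p^\ast\geq 3$.

By contrast, $\cK=+\infty$ whenever $\Psi$ is bounded away from zero near $z_1$, as it is for the uniform distribution. Landau damping thus requires the slowest classes to be rare.
\end{remark}

\section{Conclusions}
\label{sect:conclusions}
When the uncertain parameter of~\cite{TZ} is carried by the vehicles, the spread of the class speeds affects the regularity of the flow as well as the fundamental diagram. Under the assumptions of Theorems~\ref{theo:damping} and~\ref{theo:shock}, small disturbances of a uniform stream disperse if $\cK<1$ and generically steepen into shocks if $\cK>1$. Two controls with identical fundamental diagrams and identical scattering can lie on opposite sides of this threshold. The variance of the equilibrium speed is therefore not enough to assess a driver-assist protocol, and~\eqref{eq:K} provides a second criterion, computable from the class speeds and the composition of the stream.

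Our results concern small perturbations, and the admissible size in Theorem~\ref{theo:damping} is not claimed to be uniform in $p^\ast$. The borderline cases $\cK=1$ and $\bar\gamma=0$, the continuation of the solution after the shock, and the rigorous derivation of~\eqref{eq:model} from a kinetic equation are not treated here.

\end{document}
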